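# The control of a coupled two-level Markov decision process: an approximation scheme and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-level Markov decision process (MDP), the upper level steers an autonomous mode process without seeing the lower level, so its actions are coupled across lower-level states. Wan and Cao (2006) solved the average-reward problem when sojourn times are uncontrollable and every mode change resets the lower level. We drop both conditions, let the upper level remember past modes, and determine the complexity of near-optimal control. The upper level decides once per epoch, which may be one period or one sojourn. We assume that rewards lie in $[0,1]$ and that the initial lower-level state is worth at most $H$ times the mean length of the first epoch, for a known $H$. For fixed $H$ and $\xi$, a $\xi$-optimal policy for an instance of size $n$ can be computed in time $\exp((\log n)^{O(H/\xi)})$. The time is polynomial if epochs are periods and the lower-level action sets have bounded size. Under the Exponential Time Hypothesis, time $\exp((\log n)^{\Omega(H/\xi)})$ is necessary in general, for all sufficiently small $\xi$. Some constant accuracy is NP-hard to achieve if the upper level is denied either memory or autonomy.

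*Keywords:* Time aggregation; Markov decision processes; Two-level systems; Coupled decisions; Approximation schemes; Computational complexity

## 1. Introduction

The state of a two-level MDP consists of a *mode*, controlled by the upper level, and a *setting*, controlled by the lower level. Modes evolve without regard to settings, and the upper level sees only modes. One upper-level action must therefore serve all settings of a mode, and ordinary dynamic programming does not apply.

Much of the literature on hierarchical MDPs separates the time scales of the levels (Abbad, Filar, & Bielecki, 1992; Chang, Fard, Marcus, & Shayman, 2003). Wan and Cao (2006) asked how to solve the problem without such a separation. They obtained an exact decomposition, based on time aggregation (Cao, Ren, Bhatnagar, Fu, & Marcus, 2002), under two conditions. Sojourn times must be uncontrollable, and the setting distributions available after a mode change must not depend on the previous setting. These conditions remove the coupling. They left open what can be computed when the coupling is present.

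Decentralized control gives a partial answer. Wu and Lall (2010) solved a finite-horizon problem with this information structure through partially observable MDPs. The common-information method (Nayyar, Mahajan, & Teneketzis, 2013) also applies. It optimizes over maps from settings to actions, of which there are exponentially many. Quasi-polynomial algorithms are known for observable partially observed MDPs (Golowich, Moitra, & Rohatgi, 2022), and for teams with informative observations and strategy-independent common beliefs (Liu & Zhang, 2023). Neither property holds here. The modes give no observation of the setting, and the law of the setting depends on the lower-level policy.

Our starting point is that, given the past modes, the current setting and the next mode are independent. The levels thus resemble the players of a *free game*, a cooperative game with independent questions. Aaronson, Impagliazzo, and Moshkovitz (2014) approximated free games in time $n^{O(\log n)}$ and showed that this is nearly optimal; see also Golowich (2026). Our problem differs in two ways. It has an infinite horizon, with epochs of very different lengths. Moreover, the lower level responds between successive upper-level moves, which turns out to raise the power of $\log n$.

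The paper has three results. The first is an approximation scheme for the coupled problem, assuming only that the initial setting has bounded value. The second shows that the power of $\log n$ in its running time has the right order, under the Exponential Time Hypothesis (ETH). The third shows that the scheme needs both autonomy and upper-level memory, unless NP has quasi-polynomial algorithms.

Several tools are borrowed. Guessing a small sample of another player's behavior goes back to Lipton, Markakis, and Mehta (2003) and Aaronson et al. (2014). Sampled look-ahead trees are due to Kearns, Mansour, and Ng (2002), and caches of lower-level policies to Parr (1998). The lower bound uses a variant of the sum-check protocol (Lund, Fortnow, Karloff, & Nisan, 1992), with the upper level as the oracle of an interactive PCP (Kalai & Raz, 2008).

## 2. The two-level MDP

There are $M$ modes, and mode $i$ has settings $1,\dots,N_i$. A period that starts in state $(i,j)$ earns $f_i(j)\in[0,1]$. The upper level has at most $A$ actions in each mode.

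**Assumption 2.1 (Autonomy).** Under upper-level action $a$, the next mode is $m$ with probability $r^a(i,m)$, whatever the past settings and lower-level actions.

The lower level observes $m$ and then chooses one of at most $B$ actions. Under action $b$, the next setting has distribution $q^b_{im}(j,\cdot)$. The case $m=i$ describes transitions within a mode. This is the model of Wan and Cao (2006). All data are rational, with total bit length $n$. We take $N\ge\max_iN_i$ and $N,B\ge2$.

Time is divided into *epochs* by one of two conventions.

- *Period epochs.* Each period is an epoch. Put $\zeta_i^a=0$ and $\tilde r^a=r^a$.
- *Sojourn epochs.* An epoch ends when the mode changes. Put $\zeta_i^a=r^a(i,i)$, assumed less than 1. Put $\tilde r^a(i,m)=r^a(i,m)/(1-\zeta^a_i)$ for $m\ne i$, and $\tilde r^a(i,i)=0$.

In both cases an epoch has geometric length with mean $\tau_i^a=1/(1-\zeta_i^a)$. The next mode has law $\tilde r^a(i,\cdot)$, independently of that length. Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme values of $\tau_i^a$.

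An upper-level policy $\sigma$ chooses an action for each epoch as a function of the modes of the epochs so far. A lower-level policy may use the entire history. Random mixtures of such pairs are allowed. Both conventions include the stationary policies of Wan and Cao. For a fixed initial state, let $J_t$ be the expected reward in the first $t$ periods, and define
$$\eta^*=\sup_{\text{policies}}\ \limsup_{t\to\infty}J_t/t .$$

For a vector $v$ on the settings of mode $m$, put
$$(T_{im}v)(j)=\max_b\ q^b_{im}(j,\cdot)\,v .$$
For a vector $u$ on the settings of mode $i$, let $U_i^au$ be the unique solution $v$ of
$$v=f_i+(1-\zeta^a_i)u+\zeta_i^a\,T_{ii}v. \tag{1}$$
Equation (1) is an ordinary discounted MDP. Its solution is the best reward from one epoch with exit value $u$. Both operators are monotone and commute with adding constants. They are therefore nonexpansive in the span $\operatorname{sp}(v)=\max v-\min v$.

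Fix a deterministic $\sigma$ that starts in mode $i$ with action $a$. Let $\sigma_m$ be its continuation when the next mode is $m$. The best reward $V_k^\sigma$ that the lower level can earn in $k$ epochs is a vector indexed by the initial setting. By Assumption 2.1, $V_0^\sigma=0$ and
$$V_k^\sigma=U_i^au_k^\sigma,\qquad u_k^\sigma=\sum_m\tilde r^a(i,m)\,T_{im}V_{k-1}^{\sigma_m}. \tag{2}$$
The expected duration of these epochs is $D_k^\sigma=\tau_i^a+\sum_m\tilde r^a(i,m)D_{k-1}^{\sigma_m}$, with $D_0^\sigma=0$. Clearly $0\le V_k^\sigma\le D_k^\sigma$.

**Assumption 2.2 (Bounded span).** An integer $H\ge1$ is given such that $\operatorname{sp}(V_k^\sigma)\le H\tau_i^a$ for all $k$ and all $\sigma$, where $i$ and $a$ are the first mode and action of $\sigma$.

To illustrate, say that $(i,m)$ has *overlap* $\theta$ if, for any settings $j,j'$, every distribution $q^b_{im}(j,\cdot)$ is within total variation distance $1-\theta$ of some $q^{b'}_{im}(j',\cdot)$. Then $\operatorname{sp}(T_{im}v)\le(1-\theta)\operatorname{sp}(v)$. Also $\operatorname{sp}(U_i^au)\le\tau_i^a+\operatorname{sp}(u)$. Induction on (1) and (2) gives three cases.

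- The reset condition of Wan and Cao is overlap 1 for all $m\ne i$. It gives $H=1$ for sojourn epochs, even with controllable sojourn times.
- Overlap $\theta$ for all $m\neq i$ gives $H=\lceil\tau_{\max}/(\theta\tau_{\min})\rceil$ for sojourn epochs, however long the sojourns are.
- Suppose that every $(i,i)$ has overlap $\theta$ and every $r^a(i,i)\ge1/2$. Then all spans are at most $2/\theta$, so $H=\lceil2/(\theta\tau_{\min})\rceil$ works under either convention.

Our main result is the following.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $0<\xi\le1$ and $L=\lceil4H/\xi\rceil$. Put $\Lambda=N$ for sojourn epochs and $\Lambda=\min(N,B)$ for period epochs. A deterministic algorithm with running time*
$$n^{(L\log\Lambda)^{O(L)}}$$
*computes a number $\hat\eta$ with $\hat\eta\le\eta^*\le\hat\eta+\xi$, and a deterministic policy with average reward at least $\hat\eta$. The policy uses only the current state, the observed next mode, and the modes of at most $L$ recent epochs.*

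For fixed $H$ and $\xi$, the time is $\exp((\log n)^{O(H/\xi)})$. For period epochs and fixed $B$, it is polynomial in $n$.

Call an instance *regular* if it satisfies Assumptions 2.1–2.4 of Wan and Cao (2006). Apart from the timing of decisions, these require that the mode chain and the within-mode setting chains be irreducible under every stationary policy, and that $r^a(i,i)\in(0,1)$ not depend on $a$. ETH asserts that 3SAT has no deterministic algorithm that is subexponential in the number of variables.

**Theorem 2.4.** *There are constants $c,\xi_0>0$ such that the following hold under either convention, even for regular instances satisfying Assumptions 2.1 and 2.2.*

*(a) Fix $H\ge1$ and $0<\xi\le\xi_0$. Under ETH, no deterministic algorithm estimates $\eta^*$ within $\xi$ in time $\exp((\log n)^{cH/\xi})$.*

*(b) For $H=1$, it is NP-hard to estimate $\eta^*$ within $c\log\log n/\log n$.*

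An explicit finite-memory policy can be evaluated in time polynomial in its size. Part (a) therefore also limits the computation of such near-optimal policies.

**Theorem 2.5.** *Each of the following is NP-hard to estimate within some absolute constant:*

*(a) the best average reward over stationary upper-level policies, for regular instances satisfying Assumptions 2.1 and 2.2 with $H=1$;*

*(b) the value $\eta^*$ when the next mode may depend on the setting, even if the process returns to one fixed state every five periods.*

## 3. The approximate decoupling of the two levels

By (2), the upper level's plans matter to the lower level only through the exit vector $u_k^\sigma$. We construct short lists of vectors that can replace the exit vectors of every $\sigma$. Throughout,
$$K=\lceil32L^6\ln(4\Lambda)\rceil .$$

### 3.1. Labels

Let $\mathcal U(i)$ be a finite set of vectors on the settings of mode $i$. A *label* for mode $i$ is a pair $(a,\hat u)$ with $\hat u\in\mathcal U(i)$. With ties broken in a fixed way, a label determines two lower-level rules.

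- The *entry rule* is used on the transition into the epoch. From state $(i',j)$, it maximizes $q^b_{i'i}(j,\cdot)\,U_i^a\hat u$.
- The *sojourn rule* is used within the epoch. It is a stationary optimal rule for (1) with $u=\hat u$.

A *labelling* of $\sigma$ over $k$ epochs assigns a label to each mode sequence of length at most $k$, with the action prescribed by $\sigma$. It defines a lower-level policy, because the lower level observes the new mode before applying the entry rule.

Call the sets $\mathcal U(i)$ *adequate* if, for every $\sigma$ and $k\le L$, some labelling started in setting 1 earns at least
$$V_k^\sigma(1)-\frac2L D_k^\sigma . \tag{3}$$

### 3.2. Epochs of arbitrary length

In this subsection $\Lambda=N$. For a nonconstant vector $\phi$, put $\phi^\circ=(\phi-\min\phi)/\operatorname{sp}(\phi)$. For a constant vector, put $\phi^\circ=0$.

Let $\mathcal U_1(i)=\{0\}$. For $k\ge2$, let $\mathcal U_k(i)$ consist of all vectors
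$$\frac CK\sum_{s=1}^K\psi_s , \tag{4}$$
where $C\in[1,4L\tau_{\max}]$ is a power of 2, and each $\psi_s$ is either $0$ or $(T_{im}U_m^{a'}u')^\circ$ for some $m$, $a'$ and $u'\in\mathcal U_{k-1}(m)$. Put $\mathcal U(i)=\bigcup_{k\le L}\mathcal U_k(i)$.

**Lemma 3.1.** *For every $\sigma$ starting in mode $i$ and every $1\le k\le L$, some $\hat u\in\mathcal U_k(i)$ satisfies*
$$\operatorname{sp}(\hat u-u_k^\sigma)\le(k-1)D_k^\sigma/L^3 .$$

*Proof.* For $k=1$ we have $u_1^\sigma=0$. For $k\ge2$, write $D=D_k^\sigma$, $D_m=D_{k-1}^{\sigma_m}$ and $p_m=\tilde r^a(i,m)$, so that $\sum_mp_mD_m\le D$. Let $a_m$ be the first action of $\sigma_m$, and let $\hat u_m$ be given by the induction hypothesis. Put $\phi_m=T_{im}U_m^{a_m}\hat u_m$. By nonexpansiveness,
$$\operatorname{sp}(\phi_m-T_{im}V_{k-1}^{\sigma_m})\le(k-2)D_m/L^3. \tag{5}$$
In particular, $\operatorname{sp}(\phi_m)\le2D_m$.

Choose a power $C$ of 2 with $2D\le C\le4D$. Let the random vector $\psi$ equal $\phi_m^\circ$ with probability $p_m\operatorname{sp}(\phi_m)/C$, and $0$ with the remaining probability. The listed probabilities sum to at most 1. Moreover, $C\,E\psi$ differs from $\sum_mp_m\phi_m$ by a constant vector.

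Take $K$ independent copies of $\psi$. Their entries lie in $[0,1]$. By Hoeffding's inequality, their average differs from $E\psi$ by more than $1/(8L^3)$ in some coordinate with probability at most
$$2N\exp\bigl(-K/(32L^6)\bigr)\le1/2 .$$
Hence some vector $\hat u$ of the form (4) satisfies
$$\operatorname{sp}\Bigl(\hat u-\sum_mp_m\phi_m\Bigr)\le\frac{2C}{8L^3}\le\frac D{L^3}.$$
Adding the $p$-average of (5) completes the induction. ∎

Sampling in proportion to the span is what makes $K$ independent of the sojourn times. A rare mode with a very long sojourn is sampled according to its importance.

**Proposition 3.2.** *The sets defined by (4) are adequate.*

*Proof.* Label each mode sequence by the vector of Lemma 3.1 for the corresponding continuation of $\sigma$ and the remaining number of epochs.

Let $U^\beta$ denote the operator (1) with the sojourn rule $\beta$ for $\hat u$ in place of the maximization. For any $u$,
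$$U^\beta u\ge U^\beta\hat u+\min(u-\hat u)=U_i^a\hat u+\min(u-\hat u)\ge U_i^au-\operatorname{sp}(u-\hat u).$$
So the sojourn rule loses at most $D/L^2$ against the true exit vector. Similarly, the entry rule into the next mode $m$ loses at most
$$\operatorname{sp}(U_m^{a_m}\hat u_m-V_{k-1}^{\sigma_m})\le D_m/L^2 .$$

Let $\delta_k^\sigma$ be the largest loss of the labelling relative to $V_k^\sigma$, over all initial settings. The two estimates give
$$\delta_k^\sigma\le2D/L^2+\sum_mp_m\delta_{k-1}^{\sigma_m}.$$
By induction, $\delta_k^\sigma\le2kD/L^2\le2D/L$. ∎

### 3.3. Period epochs with few actions

For period epochs, the dependence of $K$ on $N$ can be removed. Here $\Lambda=B$ and $U_i^au=f_i+u$. Keep $\mathcal U_1(i)=\{0\}$, and replace (4) by all vectors
$$\frac1K\sum_{s=1}^KT_{im_s}(f_{m_s}+\hat u_s),\qquad\hat u_s\in\mathcal U_{k-1}(m_s). \tag{6}$$

**Proposition 3.3.** *For period epochs, the sets defined by (6) are adequate.*

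*Proof.* Given $\sigma$ and $k$, generate a random $\hat u\in\mathcal U_k(i)$ as follows. Draw $m_1,\dots,m_K$ independently from $r^a(i,\cdot)$, and generate each $\hat u_s$ recursively from $\sigma_{m_s}$. Put $Z=\hat u-u_k^\sigma$. For $\lambda>0$, put $\mu=B\exp(\lambda^2L^2/(8K))$. We claim that, for every setting $j$,
$$EZ(j)\ge0,\qquad Ee^{\lambda Z(j)}\le\mu^{k-1}. \tag{7}$$

Both statements are trivial for $k=1$. The first follows inductively from Jensen's inequality, since $T_{im}$ is convex and monotone. For the second, let $Z_s$ be the error of $\hat u_s$. Then
$$Z(j)\le\frac1K\sum_s\max_bq^b_{im_s}(j,\cdot)Z_s+\frac1K\sum_s\bigl(T_{im_s}V_{k-1}^{\sigma_{m_s}}-u_k^\sigma\bigr)(j).$$
Condition on $m_1,\dots,m_K$. By convexity of the exponential and the induction hypothesis,
$$E\exp\Bigl(\lambda\max_bq^b_{im_s}(j,\cdot)Z_s\Bigr)\le\sum_b\sum_{j'}q^b_{im_s}(j,j')\,Ee^{\lambda Z_s(j')}\le B\mu^{k-2}. \tag{8}$$
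By convexity again, the same bound holds for the average over $s$. The second average depends only on the $m_s$. Its terms are independent, are centered, and lie in an interval of length $L$. By Hoeffding's lemma it contributes a factor of at most $\exp(\lambda^2L^2/(8K))$. This proves (7).

Now fix a state from which the epoch is entered, and write $q^b$ for its transition rows. Let $\hat b$ be the action of the entry rule and $b^*$ an optimal action. The loss is
$$q^{b^*}V_k^\sigma-q^{\hat b}V_k^\sigma\le q^{\hat b}Z-q^{b^*}Z .$$
Since $b^*$ is not random, (7) and the argument for (8) bound its expectation by
$$E\max_bq^bZ\le\frac{\ln(B\mu^{k-1})}\lambda\le\frac{L\ln B}\lambda+\frac{\lambda L^3}{8K}.$$
For the best $\lambda$, this equals $L^2\sqrt{\ln B/(2K)}\le2/L$.

Draw the labels independently for all mode sequences. Given the modes, the setting from which an epoch is entered is independent of that epoch's label. The total loss is the sum of the entry losses, so its expectation is at most $2k/L=2D_k^\sigma/L$. Some labelling therefore attains (3). ∎

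## 4. The time-aggregated problem

### 4.1. The aggregated MDP

We group epochs into *blocks* of at most $L$ epochs. We then define an ordinary finite MDP $\mathcal G$ in which each block is evaluated as if it started in setting 1, and a charge is made for this fiction.

A state of $\mathcal G$ is a *record* of the current block. It contains the modes and labels of the block's completed epochs, and the current mode $i$. An action is a label $(a,\hat u)$ for $i$. In the first epoch of a block, the action also fixes the block's length $k\le L$, which is stored in the later records.

Run the recorded labels and the current label along the recorded modes, starting in setting 1. Let $\bar f$ be the resulting expected reward of the current epoch. It is a function of the record and the action, because the next mode is always independent of the epoch length and of the settings. It is computed by multiplying entry matrices and the matrices $(I-\zeta S)^{-1}$, where $S$ is the transition matrix of a sojourn rule.

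One step of $\mathcal G$ represents one period. Its reward is
$$\bar f/\tau_i^a-H\cdot\mathbf 1\{\text{the epoch is the first of its block}\}.$$
With probability $\zeta_i^a$ the record is unchanged. Otherwise a mode $m$ is drawn from $\tilde r^a(i,\cdot)$ and the record is extended. If the block is complete, a new record containing only $m$ is started instead.

Thus, if a block follows a labelling and has first mode $i$ and first action $a$,
$$\text{expected block reward in }\mathcal G=\text{reward of the labelling from setting 1}-H\tau_i^a. \tag{9}$$

Let $\hat\eta$ be the optimal gain of $\mathcal G$ from the initial mode. We use the standard linear program for multichain MDPs (Puterman, 1994, Section 9.3). It yields $\hat\eta$ and a deterministic stationary optimal policy in polynomial time. Its constraints also show that no policy earns more than $t\hat\eta+O(1)$ in $t$ steps, even if it is told when epochs end.

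### 4.2. The combined algorithm

**Algorithm 1** (*Sampled time aggregation*).

1. Enumerate the sets $\mathcal U(i)$. Use (6) if epochs are periods and $B<N$, and use (4) otherwise.
2. Construct $\mathcal G$. Find $\hat\eta$ and a deterministic stationary optimal policy.
3. For each possible first mode of a block, read from this policy a block length $k$ and an upper-level policy $\sigma$ for the block.
4. For each such pair, compute an optimal lower-level response over $k$ epochs from (2). In each block, use $\sigma$ and this response. The lower-level action on the transition into a new block is arbitrary.

*Proof of Theorem 2.3.* Suppose that blocks start at times $t_1<t_2<\cdots$. The block in progress at any time has expected remaining length at most $L\tau_{\max}$. Hence, in both the real system and $\mathcal G$, the expected reward in $t$ periods is
$$E\sum_\nu\mathbf 1\{t_\nu\le t\}\,E[\text{reward of block }\nu\mid\text{history at }t_\nu]+O(1). \tag{10}$$
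Here and below, $O(1)$ is independent of $t$ and of the policy. By Assumption 2.1, a given upper-level policy and division into blocks produce the same law of modes and times in the two systems.

*The computed policy earns at least $\hat\eta$.* If a block starts in state $(i,j)$, the policy earns $V_k^\sigma(j)$ in it. By Assumption 2.2, this is at least $V_k^\sigma(1)-H\tau_i^a$. No labelling earns more than $V_k^\sigma(1)$ from setting 1. So by (9), the real block reward is at least the block reward in $\mathcal G$. Equation (10) gives average reward at least $\hat\eta$.

*No policy earns more than $\hat\eta+\xi$.* Take any deterministic pair of policies and a phase $\varphi\in\{1,\dots,L\}$. Let the first block have $\varphi$ epochs and all later blocks $L$ epochs. In $\mathcal G$, follow the same upper-level policy, and use in each block a labelling that attains (3).

Condition on the history at the start of a block, and let $\sigma$ be the continuation of the upper-level policy. The real block reward is at most $V_k^\sigma(1)+H\tau_i^a$. By (3) and (9), it exceeds the block reward in $\mathcal G$ by at most
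$$\frac2LD_k^\sigma+2H\tau_i^a .$$
Summing as in (10), we obtain
$$J_t\le t\hat\eta+\frac{2t}L+2H\,E[\Theta_\varphi]+O(1),$$
where $\Theta_\varphi$ is the total length of the epochs that begin by time $t$ and open a block.

Every epoch after the first opens a block for exactly one $\varphi$. The average of $E[\Theta_\varphi]$ over $\varphi$ is therefore at most $t/L+O(1)$. It follows that
$$J_t\le t\Bigl(\hat\eta+\frac{2+2H}L\Bigr)+O(1)\le t(\hat\eta+\xi)+O(1).$$
The bound is uniform, so it extends to mixtures.

*Running time.* Let $W_k=\max_i|\mathcal U_k(i)|$. Since $\log\tau_{\max}=O(n)$, both constructions give
$$W_k\le O(n+\log L)\,(1+MAW_{k-1})^K .$$
Hence all the sets $\mathcal U(i)$ have size at most $W=(nL)^{O(K^L)}$.

Write each vector with a common denominator. Each level of the recursion multiplies its bit length by $O(K)$ and adds a polynomial in $n$ and $K$. Each evaluation of $U_i^a$ is a linear program. The MDP $\mathcal G$ has $(nW)^{O(L)}$ states and actions. Step 4 works on trees with $n^{O(L)}$ nodes and numbers of bit length $n^{O(L)}$. Since $K=O(L^6\log\Lambda)$, the stated bound follows.

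Finally, the actions of both levels depend on the past only through the modes of the current block. ∎

## 5. The limits of the decomposition

We use two published results.

- Under ETH, 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001).
- There is a rational constant $\gamma>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas with at most $\nu=m(\log m)^{O(1)}$ variables and clauses. Satisfiable formulas map to satisfiable ones. Unsatisfiable formulas map to ones in which every assignment violates at least a fraction $\gamma$ of the clauses (Dinur, 2007).

Fix a formula produced by this map. We may assume that no clause repeats a variable.

### 5.1. A cyclic two-level MDP

Choose integers $R,\kappa\ge2$ with $\kappa^R\ge\nu$, and a prime $p\in[4R\kappa,8R\kappa]$. Index the variables by points $x\in\{0,\dots,\kappa-1\}^R\subset\mathbb F_p^R$. Below, each $g_s$ is a univariate polynomial over $\mathbb F_p$ of degree less than $\kappa$.

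The process cycles through $\ell=R+H+3$ stages, one per period. Different stages have different modes.

- *Stage 0* has one mode and one setting, called the root.
- *Stage 1* has one mode. The setting is a uniformly random clause.
- *Stage 2* has one mode. On entry, the lower level picks a variable $x$ of the clause. Let $c_0\in\{0,1\}$ be the value of $x$ that satisfies the clause. The lower level also picks $g_1$ with $g_1(x_1)=c_0$. The setting is $(x,g_1)$.
- *Stage $s+2$, for $1\le s\le R$,* has mode $(z_1,\dots,z_s)$, where the new coordinate $z_s$ is uniform in $\mathbb F_p$. Put $c_s=g_s(z_s)$. If $s<R$, the lower level picks $g_{s+1}$ with $g_{s+1}(x_{s+1})=c_s$, and the setting is $(x,g_{s+1})$. If $s=R$, the setting is $c_R$.
- *Stage $R+3$* has as its mode an element $y\in\mathbb F_p$ chosen by the upper level. The setting is 1 if $y=c_R$, and 0 otherwise.
- *The remaining $H-1$ stages* have one mode each and preserve the setting.

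The reward equals the setting in the last $H$ stages, and is 0 elsewhere. A cycle *succeeds* if $y=c_R$. Assumption 2.1 holds, since the modes depend only on the $z_s$ and on the upper-level action.

**Lemma 5.1.** *If the formula is satisfiable, a stationary policy succeeds in every cycle that starts at the root. Otherwise, under any policy and given any past, such a cycle succeeds with probability at most $1-\Delta$, where $\Delta=3\gamma/8$.*

*Proof.* Extend a satisfying assignment to a polynomial $\Phi$ on $\mathbb F_p^R$ of degree less than $\kappa$ in each variable. The lower level picks a variable that satisfies the clause, and uses
$$g_s(\cdot)=\Phi(z_1,\dots,z_{s-1},\cdot,x_{s+1},\dots,x_R).$$
These choices obey the constraints and give $c_R=\Phi(z)$. The upper level picks $y=\Phi(z)$.

For the converse, condition on the past and on any randomization. The upper level's choice is then a fixed function $y(z)$. Fix $x$. For $z\in\mathbb F_p^s$, let $\pi(z,c)$ be the largest probability of success given $z$ and $c_s=c$. Thus $\pi(z,c)=\mathbf 1\{y(z)=c\}$ for $s=R$, and for $s<R$,
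$$\pi(z,c)=\max_{g:\ g(x_{s+1})=c}\ \frac1p\sum_{z'\in\mathbb F_p}\pi\bigl((z,z'),g(z')\bigr).$$
We claim that, for $c\ne c'$,
$$\pi(z,c)+\pi(z,c')\le1+(R-s)\kappa/p. \tag{11}$$

This is clear for $s=R$. For $s<R$, the maximizing polynomials for $c$ and $c'$ differ at $x_{s+1}$. They therefore agree at fewer than $\kappa$ points. At those points, bound the sum of the two terms by 2. At all other points, use (11) for $s+1$. Averaging proves the claim.

At $s=0$, the right side of (11) is at most $5/4$. Assign to each variable $x$ a value in $\{0,1\}$ with the larger success probability. The other value then succeeds with probability at most $5/8$. At least a fraction $\gamma$ of the clauses are violated by this assignment. For such a clause, every choice of variable gives the other value as $c_0$. The success probability is therefore at most $1-3\gamma/8$. ∎

### 5.2. Regularity and the span

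Put $w=\lceil24\ell/\Delta\rceil$ and $\varepsilon=1/w^2$. Modify the process so that in each period, with probability $\varepsilon$, the next mode is drawn uniformly from all modes. Call a mode transition *illegal* if it is impossible in Section 5.1. Staying in the same mode is illegal. On an illegal transition, draw the new setting uniformly. On other transitions, keep the rules of Section 5.1.

All mode transition probabilities and all within-mode setting probabilities are now positive. Also $r^a(i,i)=\varepsilon/M$. Hence the instance is regular.

Assumption 2.2 holds under both conventions. Indeed, at the first illegal transition or visit to the root, the new setting has a law independent of the past settings and lower-level actions. Before then, the process passes through each stage at most once and earns at most $H$. So $\operatorname{sp}(V_k^\sigma)\le H$.

Consider a window of $w$ periods, from any state and under any policy. The modified and unmodified processes can be coupled to agree throughout it with probability at least $1-\varepsilon w$. In the unmodified process, the window consists of between $w/\ell-2$ and $w/\ell$ complete cycles, and at most two incomplete ones. These two effects change the reward per period by at most
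$$\varepsilon w+\frac{2H}w\le\frac{3H}w\le\frac{\Delta H}{8\ell}.$$
Apply this to consecutive windows, extending the stationary policy of Lemma 5.1 arbitrarily to all states. We obtain
$$\eta^*\ge\Bigl(1-\frac\Delta8\Bigr)\frac H\ell\ \text{ if the formula is satisfiable},\qquad\eta^*\le\Bigl(1-\frac{7\Delta}8\Bigr)\frac H\ell\ \text{ otherwise}. \tag{12}$$
The instance has size $n=(\nu Hp^{\kappa+R})^{O(1)}$ and is constructed in time polynomial in that bound.

### 5.3. The lower bound

*Proof of Theorem 2.4.* (a) Put $\xi_0=\Delta/30$ and $\ell=\lfloor\Delta H/(3\xi)\rfloor$. Then
$$R=\ell-H-3\ge\frac{\Delta H}{3\xi}-5H\ge\frac{\Delta H}{6\xi}\ge5 .$$
The gap in (12) is $3\Delta H/(4\ell)$, which exceeds $2\xi$. An estimate within $\xi$ therefore decides satisfiability.

Take $\kappa=\lceil\nu^{1/R}\rceil$. Since $R$ and $H$ are fixed, $\log n=O(\nu^{1/R}\log\nu)$. If $c\le\Delta/12$, then $cH/\xi\le R/2$. The assumed algorithm, together with the reduction, would run in time
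$$\exp\bigl(O(\nu^{1/2}(\log\nu)^{R/2})\bigr)=2^{o(m)} .$$
This contradicts ETH.

(b) Take $H=1$ and $\kappa=\lceil\log\nu/\log\log\nu\rceil$, and let $R$ be least with $\kappa^R\ge\nu$. Then $R=O(\log\nu/\log\log\nu)$ and $p=O(\log^2\nu)$. Hence $n=\nu^{O(1)}$, and we may pad so that $n\ge\nu$. The gap in (12) is $\Omega(\log\log n/\log n)$. Decreasing $c$ if necessary completes the proof. ∎

### 5.4. Two examples

The constructions for Theorem 2.5 are standard in style; compare Lusena, Goldsmith, and Mundhenk (2001). Let $\omega$ be the largest fraction of clauses satisfied by one assignment. It is NP-hard to distinguish $\omega=1$ from $\omega\le1-\gamma$.

*Proof of Theorem 2.5.* (a) Use a cycle of four stages. After the root, the mode is a uniformly random clause. Next, the mode is a variable of that clause chosen by the upper level, and the setting is the value of the variable that satisfies the clause. Finally, the mode is a bit chosen by the upper level. The last setting, and the only reward, is the indicator that this bit equals the previous setting.

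The bits chosen by a stationary policy form an assignment. The best stationary reward is therefore $\omega/4$. The modification of Section 5.2, with $\ell=4$ and $\Delta=\gamma$, makes the instance regular with $H=1$ and preserves a constant gap.

(b) Use a cycle of five stages. After the root, the setting is a uniformly random clause. Next, it is a literal of that clause chosen by the lower level. Then the mode becomes the variable of that literal, which violates Assumption 2.1, and the setting is the value that makes the literal true. The last stage is as in (a).

Given the past, the upper level's bits again form an assignment. Hence $\eta^*=\omega/5$. ∎

In example (a), before the modification, an upper level that remembers one previous mode earns $1/4$ on every formula. Memory thus raises the optimal reward and also makes it easier to approximate.

## 6. Conclusion

A two-level MDP can be controlled near-optimally without resets, uncontrollable sojourn times or separated time scales, provided that the upper level is autonomous, may remember past modes, and faces a lower level of bounded span. Under ETH, the time needed for small fixed $\xi$ and fixed $H$ is $\exp((\log n)^{\Theta(H/\xi)})$.

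The constants in the two exponents do not match, and Algorithm 1 is not practical as it stands. When the conditions of Wan and Cao hold, their exact method remains preferable. With sojourn epochs, our guarantee is relative to upper levels that ignore the elapsed time. To compete with those that use it, one must take period epochs, for which $H$ may be larger.
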